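\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{condition}{Condition}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}
\newcommand{\T}{^{\top}}
\newcommand{\bi}{\mathbf{i}}
\newcommand{\bj}{\mathbf{j}}
\newcommand{\ve}{\varepsilon}
\newcommand{\vt}{\vartheta}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Efficient Estimation of Social Effects with Multiplex Network Data and Unrestricted Link Formation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent The linear-in-means model is studied when the network that carries the social effects is endogenous and a second, exogenous layer is observed. Estrada, Huynh, Jacho-Ch\'avez and S\'anchez-Arag\'on (2026) obtain an asymptotically normal estimator from a linear first stage between the layers. This paper removes that first stage and determines how precisely the coefficients can be estimated. A three-step estimator instruments each agent's residual with nonlinear functions of her exogenous neighbors' residuals. It is asymptotically normal in a single network under weaker conditions than theirs, and its asymptotic variance is never larger. At regular data generating processes with a sparse exogenous layer, it attains the exact local asymptotic minimax bound of the model with independent, arbitrarily heterogeneous errors and unrestricted link formation. Its gain over linear and quadratic moments can be arbitrarily large, and it can be root-$n$ consistent when no such moment identifies the peer effect.
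\end{abstract}

\noindent\emph{Keywords:} Endogenous Networks; Incidental Parameters; Linear-in-Means Models; Multiplex Networks; Semiparametric Efficiency\\
\emph{JEL code:} C14, C21, C26, C31.

\section{Introduction}

Empirical work on social interactions usually separates a direct effect ($\gamma$), a peer effect ($\beta$) and a contextual effect ($\delta$) through the equation
\begin{equation}\label{model}
y_i=\alpha+\beta\sum_{j\ne i}w_{i,j}y_j+\sum_{j\ne i}w_{i,j}x_j\T\delta+x_i\T\gamma+v_i,\qquad i=1,\dots,n,
\end{equation}
where $x_i\in\mathbb R^k$ and $W=[w_{i,j}]$ is an adjacency matrix. When agents choose their links, $W$ depends on the errors $v$, and the instruments $W^2X$ of Bramoull\'e, Djebbari and Fortin (2009) need not be valid.

Estrada, Huynh, Jacho-Ch\'avez and S\'anchez-Arag\'on (2026), hereafter EHJS, use a second layer $W_0$ that is exogenous. They assume a linear regression of $[Wy,WX]$ on $[W_0y,W_0X]$. Their Theorem 1 then gives identification. With independent errors, their Theorem 2 gives asymptotic normality of a Generalized Three-Stage Least Squares (G3SLS) estimator.

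This paper strengthens that result in three ways. First, the linear first stage is dropped. This matters because, together with their independence conditions, it forces the total social effect on every agent linked in $W_0$ to be an exact linear function of $[W_0y,W_0X]$ (Proposition \ref{P1}). Second, an estimator is constructed that uses all moment conditions that are local in $W_0$. It is asymptotically normal under conditions implied by theirs and is at least as precise as G3SLS (Theorem \ref{T2} and Corollary \ref{Cor}). Third, under additional regularity no estimator has smaller local asymptotic minimax risk (Theorem \ref{T3}). This is the main result.

The closest earlier papers also leave link formation unspecified. Chan et al.\ (2024) use the linear moments $(W_0^lX)\T v$ under a rank condition. They allow weakly dependent errors, which the present paper does not. Kuersteiner and Prucha (2020) allow arbitrary endogenous weights in a panel model and combine linear with quadratic moments. They already observe that each error has mean zero given the others. Section \ref{design} shows that linear and quadratic moments, however chosen from $(X,W_0)$, can miss all the information about $\beta$. Other approaches restrict how links form (Qu and Lee, 2015; Johnsson and Moon, 2021; Jochmans, 2023) or make the weights a parametric function of observed distances (Niu and Xu, 2026). The optimality results of Lee (2003) and Robinson (2010) require exogenous weights and identically distributed errors. To my knowledge, no efficiency bound was available for \eqref{model} with unrestricted link formation.

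Several tools are borrowed. Reaching efficiency through many moments goes back to Chamberlain (1987), and the regularized weighting to Carrasco and Florens (2000). Describing all unbiased estimating functions follows Hoeffding (1977) and Amari and Kawanabe (1997). The lower bound combines the second moment method for Gaussian mixtures (Ingster and Suslina, 2003), the preservation of local asymptotic normality under loss of information (Le Cam and Yang, 1988), and priors with correlated random signs (Robins et al., 2009).

Section \ref{back} defines the moments, and Section \ref{mod} treats identification. Sections \ref{est} and \ref{eff} present the estimator and the bound. Section \ref{design} works out an example, and Section \ref{disc} concludes. Appendix \ref{AppA} proves the main results, Appendix \ref{AppB} lists the regularity conditions, and Appendix \ref{AppC} holds the lemmas.

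\section{Background}\label{back}

\subsection{Multiplex Networks}

Both layers are observed on the same $n$ agents, and both matrices are nonnegative with zero diagonal. \emph{All probability statements are conditional on $(X,W_0)$.} The symbols $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_q$ denote the Euclidean or spectral norm, the Frobenius norm and the $L^q$ norm. Symmetric matrices are compared in the positive semidefinite order. The constants $c,C>0$ do not depend on $n$.

Agents $i$ and $j$ are neighbors if $\bar w_{i,j}=w_{0;i,j}+w_{0;j,i}>0$. Degrees and distances refer to this relation. For an ordered tuple $\bi=(i_1,\dots,i_r)$ of distinct agents, put
\[
\omega(\bi)=\sum_{\mathcal T}\ \prod_{\{l,l'\}\in\mathcal T}\bar w_{i_l,i_{l'}},
\]
where $\mathcal T$ runs over the trees on $\{1,\dots,r\}$, and $\omega=1$ if $r=1$. Thus $\omega(\bi)>0$ exactly when $\bi$ is connected in the exogenous layer. Let $e_\bi$ list the covariates and degrees of the members of $\bi$ and the entries of $W_0$ among them.

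\subsection{Moments Built from the Exogenous Layer}

An \emph{admissible moment} of order $r$ is a known function
\begin{equation}\label{adm}
g(u)=\sum_{\bi}\phi_\bi(u),\qquad \phi_\bi(u)=u_{i_1}\zeta_\bi(u_{i_2},\dots,u_{i_r}),\qquad u\in\mathbb R^n,
\end{equation}
with the following property. There are weights $\omega_\bi$ with $\max_j\sum_{\bi\ni j}\omega_\bi\le L$ for all $n$, such that $\phi_\bi$ and its partial derivatives up to order two are continuous and bounded by $\omega_\bi(1+\max_l|u_{i_l}|)^2$. Examples are the \emph{linear} moments $z\T u$ with bounded $z$, and the \emph{quadratic} moments $u\T Au$ where $A$ has zero diagonal and bounded absolute row and column sums.

Fix a list $g_1,g_2,\dots$ of admissible moments that contains the entries of $u\T W_0^l[\iota,X]$ for all $l\ge0$, where $\iota$ is the vector of ones, and all the functions
\begin{equation}\label{trig}
\sum_\bi\omega(\bi)\,u_{i_1}\cos\bigl(s_0+s_1\T e_\bi+s_2\T(u_{i_2},\dots,u_{i_r})\bigr),\qquad r\ge1,\quad s_0,s_1,s_2\text{ rational}.
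\end{equation}
These are admissible when $X$ and the row and column sums of $W_0$ are bounded. Any other admissible moments may be added. Each $g_m$ is multiplied by a constant so that its order $r_m$ and bound $L_m$ satisfy $L_m\le2^{-m-r_m}$.

\section{The Model}\label{mod}

Write \eqref{model} as $y=D\psi+v$. Here $D=[\iota,X,Wy,WX]$ has rows $d_i\T$, and $\psi=(\alpha,\gamma\T,\beta,\delta\T)\T$ has dimension $p=2k+2$. For a candidate value $b$, let $v(b)=y-Db$.

\begin{assumption}\label{A1}
The errors $v_i$ are independent with mean zero, and $\sup_{n,i}E|v_i|^q<\infty$ for every $q$.
\end{assumption}

Each error may have its own unknown distribution. Nothing is assumed here about the law of $W$ given $v$, so links and outcomes may be determined simultaneously. Theorem 2 of EHJS imposes Assumption \ref{A1} with bounded errors.

Under Assumption \ref{A1}, the value $b=\psi$ solves
\begin{equation}\label{loo}
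E[v_i(b)\mid v_{-i}(b)]=0,\qquad i=1,\dots,n,
\end{equation}
where $v_{-i}$ omits the $i$th entry. The first result says that the model offers no other moment conditions in the residuals.

\begin{theorem}\label{T1}
A function $g:\mathbb R^n\to\mathbb R$ has mean zero under every product of finitely supported mean-zero laws if and only if $g(u)=\sum_iu_iz_i(u_{-i})$ for some functions $z_i$. Under Assumption \ref{A1}, $\psi$ is identified whenever it is the only solution of \eqref{loo}.
\end{theorem}

Linear moments take $z_i$ constant, and quadratic moments take it linear. Nonlinear choices become informative when links depend on the errors, because $E[D\mid v]$ is then generally nonlinear in $v$.

\subsection{The Linear First Stage}

Let $S=[y,X]$ and $\theta=(\beta,\delta\T)\T$. Say that the \emph{linear first stage} holds if the following are true.
\begin{enumerate}
\item[(a)] $WS=W_0S\Pi+U$, with $\Pi$ nonsingular and $E[U\mid W_0y]=0$.
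\item[(b)] $W_0$ is symmetric or is the row normalization of a symmetric matrix. The first entry $\beta^*$ of $\Pi\theta$ satisfies $|\beta^*|\lambda_{\max}(W_0)<1$.
\item[(c)] The rows of $U$ are square integrable and independent of each other and of $v$.
\end{enumerate}
Parts (a) and (b) are Assumption 2 of EHJS, with the absolute value that their series expansion needs. Part (c) is among the conditions of their Theorem 2.

\begin{proposition}\label{P1}
Let Assumption \ref{A1} and the linear first stage hold.
\begin{enumerate}
\item[(i)] $(U\theta)_i=0$ almost surely for every agent $i$ who has a neighbor in $W_0$.
\item[(ii)] Suppose every $v_i$ has positive variance. Among the parameter values that satisfy (b), $\psi$ is identified under Assumption \ref{A1} if and only if $[\iota,X,W_0X]$ has full column rank.
\end{enumerate}
\end{proposition}

Part (i) is the reason for dropping the first stage. Part (ii) shows that, once errors are independent, Theorem 1 of EHJS needs neither its condition that social effects do not cancel nor the linear independence of $I$, $W_0$ and $W_0^2$. The proof uses quadratic moments, as do Lin and Lee (2010) and Kuersteiner and Prucha (2020).

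\section{Three-Step Estimation}\label{est}

Choose $K_n\to\infty$ at any rate, and $\lambda_n\to0$ with $\lambda_n\ge1/\log n$. Define
\[
\bar g(b)=n^{-1}\bigl(g_1(v(b)),\dots,g_{K_n}(v(b))\bigr)\T,\qquad \wh G(b)=-\partial\bar g(b)/\partial b\T .
\]
The $m$th row of $\wh G(b)$ is $n^{-1}\nabla g_m(v(b))\T D$. Let $\Psi$ be the parameter space. The next assumption is the relevance condition for a single large network.

\begin{assumption}\label{A2}
With probability tending to one, $\|\bar g(b)-\bar g(\psi)\|\ge c\|b-\psi\|$ for all $b\in\Psi$.
\end{assumption}

It suffices that finitely many linear combinations of the moments have this property. In particular, the usual rank condition on the instruments $[\iota,X,W_0X,W_0^2X]$ implies it.

\medskip\noindent\underline{Step One:}

\noindent Let $\wt\psi$ minimize $\|\bar g(b)\|$ over $\Psi$. Any root-$n$ consistent estimator can be used instead.

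\medskip\noindent\underline{Step Two:}

\noindent With $\phi_{m,\bi}$ the summands of $g_m$ in \eqref{adm}, define the $K_n\times K_n$ matrix
\[
\wh\Omega_{m,m'}(b)=n^{-1}\sum_{\bi\cap\bj\ne\emptyset}\phi_{m,\bi}(v(b))\,\phi_{m',\bj}(v(b)).
\]
Set $\wh\Omega=\wh\Omega(\wt\psi)$ and $\wh G=\wh G(\wt\psi)$.

\medskip\noindent\underline{Step Three:}

\noindent Compute
\begin{equation}\label{estimator}
\wh A=\bigl[\wh G\T(\wh\Omega+\lambda_nI)^{-1}\wh G\bigr]^{-1}\wh G\T(\wh\Omega+\lambda_nI)^{-1},\qquad
\wh\psi=\wt\psi+\wh A\,\bar g(\wt\psi).
\end{equation}
The inverses exist with probability tending to one.

\medskip
Condition \ref{B2} asks that $\wh G(\psi)$ be close to a nonrandom matrix $G_n$. Let $\Omega_n=n\var\bar g(\psi)$. Let $A_n$ be $\wh A$ with $(G_n,\Omega_n)$ in place of $(\wh G,\wh\Omega)$, and put $V_n=A_n\Omega_nA_n\T$.

\begin{theorem}\label{T2}
Let Assumptions \ref{A1} and \ref{A2} and Conditions \ref{B1} and \ref{B2} hold.
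\begin{enumerate}
\item[(i)] $V_n$ is bounded, and $\sqrt n(\wh\psi-\psi)\overset{d}{\to}N(0,V)$ along every subsequence on which $V_n\to V$.
\item[(ii)] $\wh V=\wh A\wh\Omega\wh A\T$ satisfies $\wh V-V_n=o_p(1)$.
\item[(iii)] If $B_n$ are nonrandom $p\times K_n$ matrices of bounded norm with $B_nG_n\to I$, then $V_n\le B_n\Omega_nB_n\T+o(1)$.
\end{enumerate}
\end{theorem}

The matrices $B_n\Omega_nB_n\T$ include the sandwich variance of every regular GMM estimator based on finitely many of the listed moments. The comparison with G3SLS follows. In it, the stability condition of EHJS is read as geometric convergence of $\sum_l(\beta^*W_0)^l$ in the maximum row sum norm, uniformly in $n$. For row-normalized $W_0$ this is the condition $|\beta^*|<1$ used in their proof.

\begin{corollary}\label{Cor}
The hypotheses of Theorem 2 of EHJS imply those of Theorem \ref{T2}, for any compact convex $\Psi$ with $\psi$ in its interior. Under them $V_n\le V_{\mathrm{G3SLS}}+o(1)$, where $V_{\mathrm{G3SLS}}$ is the asymptotic variance of G3SLS.
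\end{corollary}

\subsubsection*{Standard Errors}

By parts (i) and (ii), $(\wh V_{l,l}/n)^{1/2}$ is a valid standard error for the $l$th coefficient whenever the $l$th diagonal entry of $V_n$ stays away from zero. No bandwidth or distance in the endogenous layer is needed, because $\bar g(\psi)$ is a function of $v$ alone.

\section{Efficiency}\label{eff}

The bound is computed at laws $P_n$ that satisfy Conditions \ref{B3}--\ref{B5}. There $v=a+\tau\ve$, where links may depend on $a$, and $\ve$ is a standard normal shock independent of $(a,W)$. The constant $\tau>0$ may be arbitrarily small. These conditions describe the true process only. The researcher's model remains Assumption \ref{A1}.

Let $R=W(I-\beta W)^{-1}$, and let $1_\beta\in\mathbb R^p$ be the unit vector for the coordinate $\beta$. If $a$ were observed and the law of $(a,W)$ were held fixed, the normalized score for $\psi$ would be
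\[
\xi_n=n^{-1/2}\bigl(D\T\ve/\tau-\tr(R)\,1_\beta\bigr).
\]
Let $\Delta_n$ be the $L^2$ projection of $\xi_n$ on the space $\mathcal L_n=\{\sum_iv_iz_i(v_{-i}):z_i\in L^2\}$ suggested by Theorem \ref{T1}, and put $J_n=\var\Delta_n$. The sequence $J_n$ is bounded, so it converges along subsequences.

Write $\psi_h=\psi+h/\sqrt n$. A \emph{loss} is a bounded, continuous, nonnegative function on $\mathbb R^p$ whose sublevel sets are convex and symmetric about zero.

\begin{theorem}\label{T3}
Let Assumption \ref{A1} and Conditions \ref{B1}--\ref{B5} hold under $P_n$, and let $J_n\to J$. For each $h\in\mathbb R^p$ and large $n$ there is a finite set $\mathcal P_{n,h}$ of laws of $(y,W)$, with $\mathcal P_{n,0}=\{P_n\}$, such that the following hold. Every law in $\mathcal P_{n,h}$ satisfies \eqref{model} with coefficient $\psi_h$. Its errors are independent with mean zero, and their densities are within a uniform factor $1+o(1)$ of those under $P_n$. Moreover:
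\begin{enumerate}
\item[(i)] If $J$ is nonsingular, every estimator $T_n$ and every loss $\ell$ satisfy
\begin{equation}\label{lam}
\sup_{H\text{ finite}}\ \liminf_{n\to\infty}\ \max_{h\in H}\ \max_{P\in\mathcal P_{n,h}}E_P\,\ell\bigl(\sqrt n(T_n-\psi_h)\bigr)\ \ge\ E\,\ell\bigl(N(0,J^{-1})\bigr).
\end{equation}
\item[(ii)] If $J$ is singular, the left side of \eqref{lam} with $\ell(x)=1\{\|x\|>M\}$ is at least $1/2$ for every $M$. Hence no estimator is uniformly root-$n$ consistent over these laws.
\item[(iii)] If Assumption \ref{A2} holds, then $J$ is nonsingular and $V_n\to J^{-1}$. Along every sequence of laws from $\mathcal P_{n,h}$,
\[
\sqrt n(\wh\psi-\psi_h)\overset{d}{\to}N(0,J^{-1}).
\]
Hence $\wh\psi$ attains \eqref{lam} with equality.
\end{enumerate}
\end{theorem}

The estimator uses no knowledge of $a$, $\tau$, the error distributions or the linking rule. When $W=W_0$ and $a=0$,
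\[
\Delta_n=n^{-1/2}\tau^{-2}\bigl\{E[D]\T v+1_\beta\,v\T(R-\operatorname{diag}R)v\bigr\},
\]
which consists of heteroskedasticity-robust moments of the kind used by Lin and Lee (2010). In general $\Delta_n$ contains interactions of every order.

The lower bound does not follow from perturbing each marginal density by $O(n^{-1/2})$. Such perturbations cancel only additive terms of the score. They leave products such as $(v_i^2-Ev_i^2)(v_j^2-Ev_j^2)$, which need not belong to $\mathcal L_n$. The proof cancels a product of $r$ factors by perturbing $r$ marginals by $n^{-1/(2r)}$ each, with random signs whose product is one.

\section{An Analytical Design}\label{design}

Agents are assigned to groups of four, and $w_{0;i,j}=1/3$ for groupmates. Then $I$, $W_0$ and $W_0^2$ are linearly dependent, a case that Theorem 1 of EHJS excludes. Let $k=1$ and $\psi=0$. Let $X$ be bounded, with the smallest singular value of $n^{-1/2}[\iota,X,W_0X]$ bounded away from zero. Let $v=a+\tau\ve$, where the $a_i$ are independent fair signs and $\ve$ is as in Section \ref{eff}.

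Each agent names one of her three groupmates as a friend, with weight one. She names the one whose sign differs from the other two, and she picks uniformly and independently at random if all three agree. By symmetry, $E[W]=W_0$.

\begin{proposition}\label{P2}
Let $\Psi$ be compact and convex with $0$ in its interior.
\begin{enumerate}
\item[(i)] If $\tau=0$, every linear and every quadratic moment has mean zero at $b=(0,0,b_\beta,0)\T$ for all $b_\beta$. Nevertheless, \eqref{loo} has a unique solution.
\item[(ii)] For all sufficiently small $\tau\ge0$, Theorem \ref{T2} applies, and the asymptotic variance of $\wh\beta$ is at most $(1+\tau^2)^2/4$. For $\tau>0$, the sandwich variance for $\beta$ of any GMM estimator based on linear and quadratic moments is at least $3(1+\tau^2)^2/(2\tau^4)$.
\end{enumerate}
\end{proposition}

The ratio of the two variances is therefore at least $6/\tau^4$.

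\section{Discussion}\label{disc}

With independent errors, an exogenous layer supplies more than the instruments $W_0^lX$. It indicates whose residuals can instrument whose. Using this fully removes the need for a first stage between the layers and, at regular processes, yields an efficient estimator.

The results have limits. The additional moments are generally invalid under correlated errors, so group effects such as those in Section 3.1 of EHJS are not covered. The lower bound needs a sparse exogenous layer, a Gaussian error component and the locality in Condition \ref{B5}, although Theorem \ref{T2} needs none of these. Finally, the theory is first order and does not say how to choose $K_n$ and $\lambda_n$ in small samples.

\appendix
\section{Proofs of Main Results}\label{AppA}

\begin{proof}[Proof of Theorem \ref{T1}]
The ``if'' part follows from independence. For the converse, let $\delta_t$ be the point mass at $t$, and put $\nu_t=\delta_t-t(\delta_1-\delta_0)$. This signed measure has first moment zero. Adding a large multiple of the uniform law on $\{0,\pm1,\pm t\}$ makes it positive, so it is a linear combination of finitely supported mean-zero laws. By multilinearity, $\int g\,d(\nu_{u_1}\otimes\dots\otimes\nu_{u_n})=0$ for every $u$. Expanding the product gives $g(u)$ plus terms that each equal some $u_i$ times a function of $u_{-i}$. The second claim holds because any $b$ whose residuals satisfy Assumption \ref{A1} solves \eqref{loo}.
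\end{proof}

\begin{proof}[Proof of Proposition \ref{P1}]
(i) Substituting the first stage into the model shows that $(I-\beta^*W_0)y-U\theta-v$ is nonrandom. Hence $W_0(U\theta+v)$ is a function of $W_0y$. By (a) and (c),
\[
0=E\bigl[U\theta\,(U\theta+v)\T\bigr]W_0\T=\var(U\theta)\,W_0\T .
\]
The claim follows because $\var(U\theta)$ is diagonal.

(ii) Let $D_0=[\iota,X,W_0y,W_0X]$, $\Gamma=\operatorname{diag}(I_{k+1},\Pi)$ and $R_0=W_0(I-\beta^*W_0)^{-1}$. By (i), $W_0y=E[W_0y]+R_0v$. For a candidate $b$, put $h=\psi-b$ and $h^*=\Gamma h$, and let $h_\theta$ be the last $k+1$ entries of $h$. Then
\[
v(b)=E[D_0]h^*+Tv+Uh_\theta,\qquad T=I+h^*_\beta R_0=\bigl(I-(\beta^*-h_\beta^*)W_0\bigr)(I-\beta^*W_0)^{-1}.
\]
By (b) at $\psi$ and at $b$, the matrix $T$ is diagonally similar to a symmetric positive definite matrix. The Cauchy--Schwarz inequality then gives $T_{ii}(T^{-1})_{ii}\ge1$.

Suppose the rank condition holds and $b$ solves \eqref{loo}. The entries of $v(b)$ are then uncorrelated. So $\Lambda=T\Sigma T\T$ is diagonal, where $\Sigma=\var v$. From $T^{-1}=\Sigma T\T\Lambda^{-1}$,
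\[
1=\sum_jT_{ij}(T^{-1})_{ji}=T_{ii}(T^{-1})_{ii}+\sum_{j\ne i}T_{ij}^2\,\Sigma_{jj}/\Lambda_{ii}.
\]
Thus $T$ is diagonal. Comparing diagonals in $T(I-\beta^*W_0)=I-(\beta^*-h^*_\beta)W_0$ gives $T=I$. Since $W_0\ne0$, it follows that $h^*_\beta=0$. Now $E\,v(b)=0$ and the rank condition give $h^*=0$, so $b=\psi$.

If the rank condition fails, take $h^*\ne0$ with $h^*_\beta=0$ and $D_0h^*=0$. Then $b\ne\psi$ satisfies (b), and $v(b)=v+Uh_\theta$ has independent mean-zero entries. So $b$ cannot be told apart from $\psi$ by the independence and mean-zero restrictions.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
Write $\wt O_p(t_n)$ for a quantity that is $O_p(n^\kappa t_n)$ for every $\kappa>0$. By Assumption \ref{A1} and the scaling of the list, Lemma \ref{L1} applies to $g_m(v)$ with $M\le C_q2^{-m}$. It also applies to $n\wh\Omega_{m,m'}(\psi)$ with $M\le C_q2^{-m-m'}$, because the intersecting pairs $(\bi,\bj)$ that contain a given agent have total weight at most $(r_m+r_{m'})L_mL_{m'}$. The summands $\phi_{m,\bi}(v)$ have mean zero, and those on disjoint tuples are independent. Hence $E\wh\Omega(\psi)=\Omega_n$ and
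\[
\tr\Omega_n=O(1),\qquad \|\bar g(\psi)\|=O_p(n^{-1/2}),\qquad \|\wh\Omega(\psi)-\Omega_n\|_F=O_p(n^{-1/2}).
\]
By Condition \ref{B1}, $\max_i\|d_i\|$ and $\sup_{b\in\Psi}\max_i|v_i(b)|$ are $\wt O_p(1)$. So are the first two derivatives of $\bar g$ and the first derivative of $\wh\Omega(\cdot)$, uniformly on $\Psi$. None of these bounds depends on $K_n$.

Assumption \ref{A2} gives $c\|\wt\psi-\psi\|\le2\|\bar g(\psi)\|=O_p(n^{-1/2})$. Therefore
\begin{equation}\label{pert}
\|\wh G-G_n\|=o_p(\lambda_n^2),\qquad \|\wh\Omega-\Omega_n\|=\wt O_p(n^{-1/2}).
\end{equation}
Letting $b\to\psi$ in Assumption \ref{A2} shows that the smallest singular value of $G_n$ is bounded away from zero. So is the smallest eigenvalue of $\Lambda_n=G_n\T(\Omega_n+\lambda_nI)^{-1}G_n$. Since
\begin{equation}\label{ridge}
V_n+\lambda_nA_nA_n\T=\Lambda_n^{-1},
\end{equation}
$V_n$ is bounded and $\|A_n\|=O(\lambda_n^{-1/2})$.

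By \eqref{pert}, the sample versions of $\Lambda_n^{-1}$ and of $G_n\T(\Omega_n+\lambda_nI)^{-1}$ have errors $o_p(\lambda_n)$. These two matrices have norms $O(1)$ and $O(1/\lambda_n)$, so $\|\wh A-A_n\|=o_p(1)$. Because $\|A_n\Omega_n\|=O(1)$, this proves (ii).

A Taylor expansion at $\wt\psi$ gives $\bar g(\wt\psi)=\bar g(\psi)-\wh G(\wt\psi-\psi)+\wt O_p(1/n)$. Since $\wh A\wh G=I$,
\[
\sqrt n(\wh\psi-\psi)=A_n\sqrt n\,\bar g(\psi)+o_p(1).
\]
The leading term has mean zero and variance $V_n$. By Lemma \ref{L1}, any fixed linear combination of its entries has $q$th cumulant $O(\lambda_n^{-q/2}n^{1-q/2})$, which tends to zero for $q\ge3$. The method of moments proves (i).

For (iii), replacing $B_n$ by $(B_nG_n)^{-1}B_n$ reduces the claim to the case $B_nG_n=I$. Then \eqref{ridge} and the Gauss--Markov inequality give
\[
V_n\le\Lambda_n^{-1}\le B_n(\Omega_n+\lambda_nI)B_n\T=B_n\Omega_nB_n\T+o(1).\qedhere
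\]
\end{proof}

\begin{proof}[Proof of Corollary \ref{Cor}]
The hypotheses of EHJS give Assumption \ref{A1} and the linear first stage. They also bound $X$, $v$, $U$ and the row and column sums of $W_0$. In the notation of the proof of Proposition \ref{P1}, $D=D_0\Gamma+[0,U]$ and $W_0y=E[W_0y]+R_0v$. So $D$ has bounded entries, and Condition \ref{B1} holds.

Truncate the series for $R_0$ after $\lfloor\kappa\log n\rfloor$ terms. This changes each entry of $R_0v$ by a negative power of $n$. For small $\kappa$, the truncated matrix has absolute row and column sums $O(n^{1/4})$. Lemma \ref{L1}, applied to the independent rows of $[U,v]$, then bounds the variance of each entry in row $m$ of the truncated Jacobian by $C4^{-m}n^{-1/2}$. Hence Condition \ref{B2} holds with $G_n=E\wh G(\psi)$.

For $Z=[\iota,X,W_0^2X,W_0X]$, EHJS assume that $n^{-1}Z\T D_0$ has a limit of full column rank. Since $n^{-1}Z\T U=o_p(1)$, so does $n^{-1}Z\T D$. This gives Assumption \ref{A2}.

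Let $Z^*=E[D_0]$ and $Q=\lim n^{-1}Z^{*\top}D_0$, which they assume nonsingular. Their proof represents the normalized error of G3SLS as $(Q\Gamma)^{-1}n^{-1/2}Z^{*\top}(v+M_0U\theta)+o_p(1)$, where $M_0$ projects off the columns of $W_0S$. By Proposition \ref{P1}(i), $M_0U\theta=U\theta$, which is independent of $v$. So $V_{\mathrm{G3SLS}}$ is, up to $o(1)$, at least the variance of $(Q\Gamma)^{-1}n^{-1/2}Z^{*\top}v$. Also $n^{-1}Z^{*\top}D\to Q\Gamma$, and the columns of $Z^*$ are uniform limits of finite combinations of the columns of $W_0^l[\iota,X]$. Apply Theorem \ref{T2}(iii) to these combinations and pass to the limit.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
Fix $h$, and use the notation $Y_1=h\T\Delta_n+Y_0$ of Appendix \ref{AppC}. Let $f$ and $f_h$ be the densities of $v$ and of $v^h=v(\psi_h)$ under $P_n$. Both are positive for large $n$. Let $f^\eta$ be the product densities of Lemma \ref{L4}, and $\bar f$ their mixture.

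\emph{The alternatives.} The vector $v^h$ is a function of the data, so one can define
\[
dP^\eta_{n,h}=\frac{f^\eta}{f_h}(v^h)\,dP_n,\qquad dQ_{n,h}=\frac{\bar f}{f_h}(v^h)\,dP_n .
\]
Under $P^\eta_{n,h}$ one has $y=D\psi_h+v^h$, and $v^h$ has density $f^\eta$. So this law belongs to the model with coefficient $\psi_h$, and $Q_{n,h}$ is a mixture of such laws. For now, let $\mathcal P_{n,h}$ consist of all the $P^\eta_{n,h}$. For $h=0$ take $f^\eta=f$.

\emph{An information identity.} Given $(a,W)$, Gaussian integration by parts gives
\[
E\bigl[g_m(v)\,\ve_i\,d_i/\tau\bigr]=E\bigl[\partial_ig_m(v)\,d_i+g_m(v)R_{ii}1_\beta\bigr].
\]
Summing over $i$ and using $g_m(v)\in\mathcal L_n$,
\begin{equation}\label{info}
E\bigl[\sqrt n\,\bar g(\psi)\Delta_n\T\bigr]=E\bigl[\sqrt n\,\bar g(\psi)\xi_n\T\bigr]=E\wh G(\psi)=G_n+o(1).
\end{equation}
The last step uses Condition \ref{B2} and uniform integrability. Indeed, $\|\partial_ig_m(v)\|_q\le C_q2^{-m}$, and $E\|D\|_F^2\le Cn$ by Condition \ref{B4}. So $\|\wh G(\psi)\|$ is bounded in $L^{3/2}$.

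\emph{Local asymptotic normality.} By Lemmas \ref{L1} and \ref{L2}, $\Delta_n\overset{d}{\to}N(0,J)$. Likewise, $Y_1$ is asymptotically normal along any subsequence on which its variance converges. By Lemma \ref{L3} and Le Cam's first lemma, $f_h$ and $f$ are mutually contiguous. Since $\var Y_1=h\T J_nh+\var Y_0$, Lemmas \ref{L3} and \ref{L4} give
\begin{equation}\label{ratio}
\log(\bar f/f_h)(u)=h\T\Delta_n(u)+\tfrac12h\T Jh+o_p(1)
\end{equation}
when $u$ has density $f$. By contiguity, this also holds for $u=v^h$.

By Lemma \ref{L2}(ii), for each $\kappa>0$ there is a fixed finite combination $\Delta^\circ(u)=n^{-1/2}\sum_mc_mg_m(u)$ with $\limsup_n\|\Delta^\circ(v)-h\T\Delta_n\|_2\le\kappa$. A Taylor expansion, Condition \ref{B2} and \eqref{info} yield
\[
\Delta^\circ(v^h)=\Delta^\circ(v)-E\bigl[\Delta^\circ(v)\,h\T\Delta_n\bigr]+o_p(1).
\]
Let $\kappa\to0$ slowly with $n$, and use contiguity on the left side. This gives $h\T\Delta_n(v^h)=h\T\Delta_n(v)-h\T Jh+o_p(1)$. By \eqref{ratio}, under $P_n=Q_{n,0}$,
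\begin{equation}\label{lan}
\log\frac{dQ_{n,h}}{dQ_{n,0}}=h\T\Delta_n-\tfrac12h\T Jh+o_p(1),\qquad \Delta_n\overset{d}{\to}N(0,J).
\end{equation}

\emph{Parts (i) and (ii).} The H\'ajek--Le Cam theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5) states the following. If \eqref{lan} holds for all $h$ with $J$ nonsingular, then every estimator and every loss satisfy
\[
\sup_{H\text{ finite}}\liminf_n\max_{h\in H}E_{Q_{n,h}}\ell\bigl(\sqrt n(T_n-\psi_h)\bigr)\ge E\,\ell\bigl(N(0,J^{-1})\bigr).
\]
A maximum is at least an average, so (i) follows. For (ii), take $h$ with $Jh=0$ and $\|h\|>2M$. By \eqref{lan}, the total variation distance between $Q_{n,h}$ and $P_n$ tends to zero. The events $\sqrt n\|T_n-\psi\|\le M$ and $\sqrt n\|T_n-\psi_h\|\le M$ are disjoint, so the two error probabilities sum to at least $1-o(1)$.

\emph{Part (iii).} By \eqref{info}, $\|G_nh\|^2\le\tr(\Omega_n)\,h\T J_nh+o(1)$. So $J$ is nonsingular. By Lemma \ref{L2}(ii), choose a fixed matrix $B$ with finitely many nonzero columns such that $B\sqrt n\,\bar g(\psi)$ is eventually within $\kappa$ of $\Delta_n$ in $L^2$. Then $BG_n$ and $B\Omega_nB\T$ are within $O(\kappa)$ of $J$. Apply Theorem \ref{T2}(iii) with $B_n=(BG_n)^{-1}B$ and let $\kappa\to0$. This gives $V_n\le J^{-1}+o(1)$.

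Next, consider the event on which
\[
\|\wh G(\psi_h)-G_n\|\le t_n\lambda_n^2
\quad\text{and}\quad
\|\bar g(b)-\bar g(\psi_h)\|\ge\tfrac c2\|b-\psi_h\|\ \text{ for all }b\in\Psi .
\]
If $t_n\to0$ slowly, this event has $P_n$-probability tending to one. For the second inequality, use a Taylor expansion when $\|b-\psi_h\|\le n^{-1/4}$. Otherwise use Assumption \ref{A2} and $\|\bar g(\psi_h)-\bar g(\psi)\|=\wt O_p(n^{-1/2})$.

By \eqref{lan} and contiguity, the complement of this event has $Q_{n,h}$-probability $s_n\to0$. Remove from $\mathcal P_{n,h}$ the laws under which the complement has probability above $\sqrt{s_n}$. They carry mixing weight at most $\sqrt{s_n}$, so (i) and (ii) remain true.

Every sequence of the remaining laws satisfies the hypotheses of Theorem \ref{T2} with the same $G_n$. The bound on $d_i$ holds because the row sums of $W$ are still at most one. Each term of $\Omega_n$ involves at most $r_m+r_{m'}$ errors, whose densities change by factors $1+O(\log^{-4}n)$. By the scaling of the list, $\Omega_n$ changes by $O(\log^{-4}n)$ in norm. Hence $A_n$ changes by $O(\lambda_n^{-3}\log^{-4}n)=o(1)$, and $V_n$ changes by $o(1)$.

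Along a subsequence with $V_n\to V$, the limit law of $\sqrt n(\wh\psi-\psi_h)$ is therefore $N(0,V)$ for all $h$ and all these laws. Part (i) with $\ell(x)=\min\{1,(u\T x)^2\}$, for every $u$, gives $V\ge J^{-1}$. So $V=J^{-1}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{P2}]
Let $\varsigma$ be the product of the four signs in a group. It is independent of any three of them. The sign of $i$'s friend always equals the product of her groupmates' signs, so $(Wa)_i=\varsigma a_i$. In particular $E[Wv]=0$, and
\begin{equation}\label{exmean}
E\,v(b)=-[\iota,X,W_0X](b_\alpha,b_\gamma,b_\delta)\T .
\end{equation}

(i) If $\tau=0$ and $b=(0,0,b_\beta,0)\T$, then $v_i(b)=(1-b_\beta\varsigma)a_i$. These variables have mean zero and are uncorrelated. Their product over a group has mean
\begin{equation}\label{exprod}
E\bigl[\varsigma(1-b_\beta\varsigma)^4\bigr]=-4b_\beta(1+b_\beta^2).
\end{equation}
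A solution of \eqref{loo} makes \eqref{exmean} and then \eqref{exprod} vanish, so it is $b=0$.

(ii) Condition \ref{B1} is immediate. Condition \ref{B2} follows from Lemma \ref{L1}, since $d_i$ depends only on the variables of $i$'s group. Let $g(u)$ be the sum over groups of the product of their four entries. At $\tau=0$, consider the map
\[
b\mapsto n^{-1}E\bigl([\iota,X,W_0X]\T v(b),\ g(v(b))\bigr).
\]
It vanishes at $0$ and is Lipschitz on $\Psi$. By \eqref{exmean} and \eqref{exprod}, its norm is at least $c\|b\|$. Such a bound on increments from $0$ survives perturbations that are small in $C^1(\Psi)$. Three such perturbations are made. First take $\tau$ small. Then replace three factors $u_j$ in each product by $\sin(su_j)/s$, with $s$ small and rational, and average over orderings. Finally, replace expectations by sample values. The resulting moment is a finite combination of the functions \eqref{trig}, so Assumption \ref{A2} holds.

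Put $\sigma^2=1+\tau^2$. The two groupmates whom $i$ does not name always have equal signs. Hence $E[(Wv)_i\prod_{j}v_j]=1+\tau^2$, where $j$ runs over $i$'s groupmates. The law of $(W,v)$ is unchanged when $v$ is replaced by $-v$, and $\nabla g$ is odd. It follows that
\[
n^{-1}E[\nabla g(v)\T D]=\sigma^21_\beta\T,\qquad n^{-1}\var g(v)=\sigma^8/4 .
\]
Apply Theorem \ref{T2}(iii), using the sine version of $g$ for $\beta$ and the linear moments for the other coefficients. Letting $s\to0$ gives the bound $\sigma^4/4$.

A GMM estimator based on linear and quadratic moments has, for $\beta$, an influence function $n^{-1/2}(z\T v+\sum_{i<j}q_{ij}v_iv_j)$ whose expected Jacobian in $\beta$ equals one. Now $E[v_j(Wv)_i]=\tau^2/3$ for groupmates, and it is zero for agents in different groups. So the $q_{ij}$ of the $3n/2$ pairs of groupmates sum to $3n/(2\tau^2)$. The variables $v_i$ and $v_iv_j$ are orthogonal. By Cauchy--Schwarz, the variance is at least $n^{-1}\sigma^4\sum q_{ij}^2\ge3\sigma^4/(2\tau^4)$.
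\end{proof}

\section{Conditions for the Asymptotic Theory}\label{AppB}

\begin{condition}\label{B1}
The entries of $X$ and the row and column sums of $W_0$ are bounded uniformly in $n$. The set $\Psi$ is compact and convex, and $\psi$, which may vary with $n$, stays in a compact subset of its interior. For every $\kappa>0$, $\max_i\|d_i\|=O_p(n^\kappa)$.
\end{condition}

\begin{condition}\label{B2}
There are nonrandom matrices $G_n$ of bounded norm with $\|\wh G(\psi)-G_n\|=o_p(\lambda_n^2)$.
\end{condition}

The bound on $d_i$ follows from Assumption \ref{A1} if the row sums of $W$ are at most one and $|\beta|$ stays below a constant less than one. Condition \ref{B2} is a law of large numbers with at most a logarithmic rate. The remaining conditions are used only in Theorem \ref{T3}.

\begin{condition}\label{B3}
Degrees in $W_0$ are bounded, and its nonzero entries are bounded away from zero.
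\end{condition}

\begin{condition}\label{B4}
\begin{enumerate}
\item[(a)] $\psi$ is fixed, $|\beta|<1$, and the row sums of $W$ are at most one.
\item[(b)] $v=a+\tau\ve$, where $\tau>0$ is fixed and $\ve\sim N(0,I)$ is independent of $(a,W)$.
\item[(c)] The $a_i$ are independent with laws $\mu(\cdot\mid x_i)$. On a compact set containing all $x_i$, these laws have mean zero, are weakly continuous in $x$, and have uniformly bounded moments of each order.
\item[(d)] For some $\kappa_0>0$, with probability $1-O(n^{-\kappa_0})$, one has $\|R\|\le n^{1/2-\kappa_0}$ and $\|Ra\|^2\le Cn$.
\end{enumerate}
\end{condition}

Let $\mathcal B_r(i)$ be the weighted subgraph of $W_0$ on the agents within distance $r$ of $i$. It is rooted at $i$, and agent $j$ carries the mark $(x_j,a_j,\ve_j)$. A function of this ball does not use the agents' labels. It is continuous if it is continuous in the weights and marks for each shape of the graph.

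\begin{condition}\label{B5}
\begin{enumerate}
\item[(a)] $n^{-2}\sum_{i,j}E\|\cov(d_i,d_j\mid a,\ve)\|^2\to0$.
\item[(b)] For every $\kappa>0$ there are $r$ and a bounded continuous function $\Phi$ with
\[
\limsup_n\ n^{-1}\sum_iE\bigl\|E[d_i\mid a,\ve]-\Phi(\mathcal B_r(i))\bigr\|^2\le\kappa .
\]
\end{enumerate}
\end{condition}

Part (a) excludes aggregate shocks to link formation beyond $a$. Part (b) restricts only conditional means. Neither requires a rate.

For example, suppose that the bounds on $X$, $W_0$ and $\Psi$ in Condition \ref{B1} hold, together with Conditions \ref{B3} and \ref{B4}(a)--(c), and that $a$ is bounded. Given $a$, let the agents draw their rows of $W$ independently, with links of bounded length in $W_0$. Let the law of each row be a common continuous function of the weights and the marks $(x_j,a_j)$ in a ball of fixed radius. Truncating $R=\sum_{l\ge0}\beta^lW^{l+1}$ after $l$ terms changes $d_i$ by $O(|\beta|^l)$ in every $L^q$. What remains depends on the variables of at most $C^l$ nearby agents. This gives Condition \ref{B5}. Taking $l=\lfloor\kappa\log n\rfloor$ and using Lemma \ref{L1} gives Condition \ref{B2}. The bound $\|W^l\|\le\min(C^l,\sqrt n)$ gives Condition \ref{B4}(d).

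\section{Auxiliary Results}\label{AppC}

The first lemma is a weighted form of the cumulant argument of Janson (1988).

\begin{lemma}[Cumulants]\label{L1}
Consider $n$ independent random elements. Let each of finitely many random variables $T_s$ be a function of those with indices in a nonempty set $I_s$. If $q\ge2$ and $\max_i\sum_{s:I_s\ni i}|I_s|^q\|T_s\|_q\le M$, then the $q$th cumulant of $\sum_sT_s$ is at most $C_qM^qn$ in absolute value.
\end{lemma}

\begin{proof}
Expand into joint cumulants of $T_{s_1},\dots,T_{s_q}$. By H\"older's inequality, each is at most $C_q\prod_l\|T_{s_l}\|_q$ in absolute value. It vanishes unless the intersection graph of $I_{s_1},\dots,I_{s_q}$ contains one of the $q^{q-2}$ trees on $\{1,\dots,q\}$. Fix a tree and sum over the indices from the leaves to the root. A leaf with parent $s$ contributes at most $M|I_s|$. No vertex collects more than $q-1$ factors of its own size. The root contributes at most $nM$.
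\end{proof}

In the rest of this appendix, the hypotheses of Theorem \ref{T3} hold and $h$ is fixed. Put
\[
Y=E[h\T\xi_n\mid a,\ve],\qquad Y_1=E[Y\mid v],\qquad Y_0=Y_1-h\T\Delta_n .
\]
Let $\sigma_i^2=Ev_i^2$. On square integrable functions of $v$, the operators $\mathsf P_i\phi=v_iE[v_i\phi\mid v_{-i}]/\sigma_i^2$ are commuting orthogonal projections, and their ranges sum to $\mathcal L_n$. Hence $\mathcal L_n$ is closed and $Y_0=\prod_i(I-\mathsf P_i)Y_1$.

For a pair $\vt=(t,F)$ of a vector and a matrix, define
\[
H(\vt)=t\T\ve+\ve\T F\ve-\tr F,\qquad \langle\vt,\vt'\rangle=t\T t'+\tr(F\T F')+\tr(FF').
\]
For nonrandom arguments, $E[H(\vt)H(\vt')]=\langle\vt,\vt'\rangle$. Also $\langle\vt,\vt\rangle\le2\|\vt\|^2$, where $\|\vt\|^2=\|t\|^2+\|F\|_F^2$.

The regressors are affine in $\ve$. Specifically, $n^{-1/2}Dh=\tau(t_n+F_n\ve)$, where $F_n=n^{-1/2}h_\beta R$ and $\vt_n=(t_n,F_n)$ is a function of $(a,W)$. Thus
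\[
h\T\xi_n=H(\vt_n),\qquad Y=H(\bar\vt_n),\qquad \bar\vt_n=E[\vt_n\mid a].
\]
The absolute row sums of $R$ are at most $1/(1-|\beta|)$, so $\|\vt_n\|\le C(1+\max_i|a_i|)$. By Condition \ref{B4}(d), with probability $1-O(n^{-\kappa_0})$ the pair $\vt_n$ lies in the convex set
\[
\Theta_n=\{(t,F):\|(t,F)\|\le C,\ \|F\|\le Cn^{-\kappa_0}\}.
\]
Since the $a_i$ have bounded moments of every order,
\begin{equation}\label{bad}
E\bigl[\|\vt_n\|^4\,1\{\vt_n\notin\Theta_n\}\bigr]\to0 .
\end{equation}
In particular, $\var\xi_n$ and $J_n$ are bounded.

Call a sequence of random variables \emph{approximable} by a class of sequences if, for every $\kappa>0$, some member of the class is within $\kappa$ of it in $L^2$ for all large $n$. Let $\mathcal I_r$ be the set of connected $r$-tuples.

\begin{lemma}[Local approximation]\label{L2}
\begin{enumerate}
\item[(i)] $Y$ is approximable by centered sums $n^{-1/2}\sum_{r\le r_0}\sum_{\bi\in\mathcal I_r}\Phi_r(e_\bi,a_\bi,\ve_\bi)$, where the $\Phi_r$ are bounded, continuous and do not depend on $n$.
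\item[(ii)] $h\T\Delta_n$ is approximable by fixed finite linear combinations of the $n^{-1/2}g_m(v)$.
\item[(iii)] $Y_0$ is approximable by sums $n^{-1/2}\sum_s\prod_{i\in I_s}\varphi_{s,i}(v_i)$. Here the sets $I_s$ are nonempty and of bounded size, each agent lies in boundedly many of them, the $\varphi_{s,i}$ are uniformly bounded, and $E\varphi_{s,i}(v_i)=E[v_i\varphi_{s,i}(v_i)]=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Two facts are used repeatedly. First, for fixed $r_0$ each connected tuple meets boundedly many others. So a centered sum as in (i) is approximated once its summands are approximated in $L^2$, uniformly in $\bi$ and $n$.

Second, a continuous function of $(e_\bi,v_\bi)$ with polynomial growth can be approximated in this sense by trigonometric polynomials with rational frequencies. Indeed, $e_\bi$ ranges over a compact set and the moments of $v_i$ are bounded. One may therefore replace the function by a continuous one with compact support. Extend that function periodically, with period a large integer multiple of $2\pi$, and apply Fej\'er's theorem.

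(i) Take $\Phi$ from Condition \ref{B5}(b). Given $a$, project $h\T\Phi(\mathcal B_r(i))$ on the affine functions of $\ve$. The coefficients are bounded continuous functions of the ball, and only the $\ve_j$ in the ball appear. Since $E[d_i\T h\mid a,\ve]$ is itself affine in $\ve$, the projection does not increase the error. After division by $\tau\sqrt n$, the coefficients form a pair $\vt^\circ$, a function of $a$, with $\limsup E\|\bar\vt_n-\vt^\circ\|^2\le\kappa\|h\|^2/\tau^2$. Hence $H(\vt^\circ)$ approximates $Y$.

Moreover, $\sqrt nH(\vt^\circ)$ is the sum over $i$ of a fixed continuous function of $\mathcal B_r(i)$ with at most quadratic growth. Write each summand as an average over the orderings of the ball that start at $i$. Whether a tuple lists exactly the ball around its first member can be read from $e_\bi$, because $e_\bi$ includes degrees. By Condition \ref{B3}, this indicator is continuous in $e_\bi$. Truncating the summands proves (i).

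(ii) Conditional expectations and projections are contractions, so $Y$ may be replaced by a sum as in (i). By Bayes' formula, the positivity of the Gaussian density and Condition \ref{B4}(c), $E[\Phi_r\mid v]=\bar\Phi_r(e_\bi,v_\bi)$ with $\bar\Phi_r$ bounded and continuous. Its projection on $\mathcal L_n$ is
\[
\sum_{l=1}^r\mathsf P_{i_l}\prod_{l'<l}(I-\mathsf P_{i_{l'}})\bar\Phi_r .
\]
Here $\sigma_i^2\ge\tau^2$ is continuous in $x_i$. So the $l$th term is $v_{i_l}$ times a continuous function, of polynomial growth, of $e_\bi$ and the other errors in $\bi$. Reorder the tuple so that $i_l$ comes first. On $\mathcal I_r$, the weight $\omega(\bi)$ is continuous in $e_\bi$ and bounded away from zero. Divide by it and apply the second fact. This yields a combination of the moments \eqref{trig}.

(iii) By the second fact, $\bar\Phi_r$ may be replaced by a finite sum of products $\chi_0(e_\bi)\prod_l\chi_l(v_{i_l})$ of bounded functions. The operator $\prod_i(I-\mathsf P_i)$ acts on each factor separately, and
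\[
(I-\mathsf P_i)\chi=E\chi+\varphi,\qquad \varphi=\chi-E\chi-v_iE[v_i\chi]/\sigma_i^2 .
\]
Expand the products. Centering removes the constant terms, and the remaining terms have the required form, except that $\varphi$ is unbounded. Let $\check v_i$ be $v_i$ clipped to $[-M,M]$, and replace $\varphi$ by
\[
\chi-E\chi-(\check v_i-E\check v_i)\,E[v_i\chi]/E[v_i\check v_i].
\]
This function is bounded and orthogonal to $1$ and $v_i$. It converges to $\varphi$ in $L^2$ as $M\to\infty$, uniformly in $i$ and $n$.
\end{proof}

\begin{lemma}[Law of the misspecified residual]\label{L3}
Under $P_n$, the densities $f$ of $v$ and $f_h$ of $v(\psi_h)$ satisfy
\[
\log(f_h/f)(v)=-Y_1-\tfrac12\var Y_1+o_p(1).
\]
\end{lemma}

\begin{proof}
One has $v(\psi_h)=a+\tau\{(I-F_n)\ve-t_n\}$. For large $n$, the absolute row sums of $F_n$ are below one. Given $(a,W)$, the vector in braces then has density $L(\vt_n)$ relative to $N(0,I)$, where
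\[
L(t,F)=|\det(I-F)|^{-1}\exp\bigl\{\tfrac12\|\ve\|^2-\tfrac12\|(I-F)^{-1}(\ve+t)\|^2\bigr\}.
\]
Therefore $(f_h/f)(v)=E[L(\vt_n)\mid v]$. Redefine $\vt_n$ to be zero when it falls outside $\Theta_n$. This changes $L(\vt_n)$ by $o(1)$ in $L^1$. By \eqref{bad}, it changes $\vt_n$ by $o(1)$ in $L^4$, and so it changes $Y$ by $o(1)$ in $L^2$.

Let $\mathcal E(\vt)=\exp\{-H(\vt)-\frac12\langle\vt,\vt\rangle\}$. Uniformly over nonrandom $\vt,\vt'\in\Theta_n$,
\begin{equation}\label{gauss}
E[\mathcal E(\vt)\mathcal E(\vt')]=e^{\langle\vt,\vt'\rangle}+o(1),\qquad E|L(\vt)-\mathcal E(\vt)|=o(1).
\end{equation}
For the first relation, diagonalize the symmetric part of $F+F'$. Its eigenvalues tend to zero and have a bounded sum of squares. For the second, expand $(I-F)^{-1}$ and $\log\det(I-F)$ to second order, which gives $\log L(\vt)=\log\mathcal E(\vt)+o_p(1)$. Convergence in $L^1$ follows because $\mathcal E(\vt)$ is bounded in $L^2$, $E\mathcal E(\vt)\to1$ and $EL(\vt)=1$.

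Given $a$, draw two independent copies of $W$, and let $\vt^1,\vt^2$ be the resulting pairs. Use the same $\ve$ for both. Before the redefinition, Condition \ref{B5}(a) says that the inner product of the two copies of $n^{-1/2}(D-E[D\mid a,\ve])h$ tends to zero in $L^2$. Its mean over $\ve$ is $\tau^2$ times the Euclidean inner product of $\vt^1-\bar\vt_n$ and $\vt^2-\bar\vt_n$. Hence $E\|\var(\vt_n\mid a)\|_F^2\to0$, and this survives the redefinition.

It follows that $\langle\vt^1,\vt^2\rangle$ and $\langle\vt^1,\bar\vt_n\rangle$ both equal $\langle\bar\vt_n,\bar\vt_n\rangle+o_p(1)$. All three are bounded. By \eqref{gauss},
\[
E\bigl(E[\mathcal E(\vt_n)\mid a,\ve]-\mathcal E(\bar\vt_n)\bigr)^2
=E\bigl[e^{\langle\vt^1,\vt^2\rangle}-2e^{\langle\vt^1,\bar\vt_n\rangle}+e^{\langle\bar\vt_n,\bar\vt_n\rangle}\bigr]+o(1)\to0 .
\]
Thus $(f_h/f)(v)=E[\mathcal E(\bar\vt_n)\mid v]+o_p(1)$, where $\mathcal E(\bar\vt_n)=\exp\{-Y-\frac12\var(Y\mid a)\}$.

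Let $Y^\circ$ be a sum as in Lemma \ref{L2}(i). Given either $a$ or $v$, the pairs $(a_i,\ve_i)$ remain independent. So $\var(Y^\circ\mid a)$ and $\var(Y^\circ\mid v)$ are $n^{-1}$ times sums of bounded local terms. By Lemma \ref{L1}, they differ from their means by $o_p(1)$. The same lemma, applied given $v$, shows that the conditional cumulants of $Y^\circ$ of order at least three tend to zero.

By approximation, $\var(Y\mid a)=\var Y+o_p(1)$. Also, the bounded Lipschitz distance between the conditional law of $Y-Y_1$ given $v$ and $N(0,\var Y-\var Y_1)$ is $o_p(1)$. Since $\mathcal E(\bar\vt_n)$ is bounded in $L^2$, one may truncate it at a high level and integrate against this normal law. This gives
\[
E[\mathcal E(\bar\vt_n)\mid v]=\exp\{-Y_1-\tfrac12\var Y_1\}+o_p(1).
\]
Taking logarithms finishes the proof, because $Y_1=O_p(1)$.
\end{proof}

\begin{lemma}[A mixture of independent errors]\label{L4}
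There is a finite mixture $\bar f$ of product densities $f^\eta=\prod_if_i^\eta$ with the following properties. Each $f_i^\eta$ has mean zero and satisfies $|f_i^\eta/f_i-1|\le\log^{-4}n$, where $f_i$ is the density of $v_i$. Under $P_n$,
\[
\log(\bar f/f)(v)=-Y_0-\tfrac12\var Y_0+o_p(1).
\]
\end{lemma}

\begin{proof}
By Lemma \ref{L2}(iii), approximate $-Y_0$ by $\sum_s\rho_s$, where $\rho_s=n^{-1/2}\prod_{i\in I_s}\varphi_{s,i}(v_i)$. Independently for each $s$, draw signs $(\eta_{s,i})_{i\in I_s}$ uniformly subject to $\prod_{i\in I_s}\eta_{s,i}=1$. Put
\[
f_i^\eta=f_i\cdot\Bigl(1+\sum_{s:I_s\ni i}n^{-1/(2|I_s|)}\eta_{s,i}\varphi_{s,i}\Bigr).
\]
The perturbation is bounded by a negative power of $n$. So for large $n$ this is a mean-zero density within the stated factor of $f_i$.

A product of the $\eta_{s,i}$ over a nonempty proper subset of $I_s$ has mean zero. Expanding $\prod_if^\eta_i/f_i$ and averaging over the signs therefore gives
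\[
\bar f/f=\sum_{\mathcal M}\ \prod_{s\in\mathcal M}\rho_s,
\]
where $\mathcal M$ runs over the families of indices whose sets $I_s$ are pairwise disjoint. This is an independent-set polynomial, and it can be expanded through its usual deletion recursion (see Scott and Sokal, 2005).

Let $\Xi(\mathcal A)$ be the same sum restricted to $\mathcal M\subseteq\mathcal A$. For $s\notin\mathcal A$, let $\mathcal A_s$ be the set of $s'\in\mathcal A$ with $I_{s'}\cap I_s\ne\emptyset$. Then
\[
\frac{\Xi(\mathcal A\cup\{s\})}{\Xi(\mathcal A)}=1+\rho_s\frac{\Xi(\mathcal A\setminus\mathcal A_s)}{\Xi(\mathcal A)} .
\]
The last fraction is a product of boundedly many reciprocals of ratios like the one on the left, for smaller sets. By induction on $|\mathcal A|$, for large $n$ all such ratios are within $2\max_s|\rho_s|=O(n^{-1/2})$ of one. Substituting this back twice shows that the left side equals
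\[
1+\rho_s-\rho_s\sum_{s'\in\mathcal A_s}\rho_{s'}+O(n^{-3/2}).
\]
Add the $O(n)$ indices one at a time and take logarithms. Uniformly in $v$,
\[
\log(\bar f/f)=\sum_s\rho_s-\tfrac12\sum_{(s,s'):\,I_s\cap I_{s'}\ne\emptyset}\rho_s\rho_{s'}+O(n^{-1/2}).
\]
The double sum has mean $\var\sum_s\rho_s$, and its variance is $O(1/n)$ by Lemma \ref{L1}. This proves the expansion with $\sum_s\rho_s$ in place of $-Y_0$. Letting the approximation error tend to zero slowly enough with $n$ completes the proof.
\end{proof}

\end{document}
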